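# Minimax learning rates for least squares regularized regression with heavy-tailed and dependent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhou obtained learning rates for least squares regularization in a reproducing kernel Hilbert space from an approximation condition and a covering number condition. They assumed independent samples with conditional moments of every order. We keep the algorithm and both conditions, but allow polynomially strongly mixing samples and require only one unconditional moment of the noise, of any order $q>1$. For all values of the parameters we determine the minimax exponent of the learning rate and show that the unmodified algorithm attains it. On an explicit range of parameters, dependence and heavy tails do not change the rate, which is impossible under the usual eigenvalue condition alone. The main new step is to derive from covering numbers a tail bound for the leverage function that holds for every marginal distribution.

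*Keywords:* Learning theory; Least squares regression; Covering number; Strong mixing; Heavy-tailed noise; Minimax rate

## 1. Introduction

Let $X$ be a metric space and $\rho$ a Borel probability measure on $Z=X\times\mathbb R$. We observe the first $m$ terms $\mathbf z=\{z_i\}_{i=1}^m$ of a random sequence in which every $z_i=(x_i,y_i)$ has law $\rho$. The aim is to approximate the *regression function*

$$f_\rho(x)=\int_{\mathbb R}y\,d\rho(y|x) \tag{1.1}$$

in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$, where $\rho_X$ is the marginal of $\rho$ on $X$.

Let $K$ be a measurable positive semi-definite kernel on $X$ with $\kappa^2=\sup_xK(x,x)<\infty$ and separable *reproducing kernel Hilbert space* $\mathcal H_K$. Write $K_x=K(x,\cdot)$. We study the *learning algorithm*

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad\lambda>0. \tag{1.2}$$

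Wang and Zhou [28] analyzed (1.2) for independent samples with

$$\int_{\mathbb R}|y|^j\,d\rho(y|x)\le Cj!M^j\qquad\forall j\in\mathbb N,\ x\in X. \tag{1.3}$$

Later papers improved their rate [10,11,17] or weakened (1.3) to a bound on one conditional moment [16,17]. Dependent samples are treated in [4,22,24,25]. Our purpose is to remove both independence and all conditional moment bounds, and to find the best rate that remains possible.

For two $\sigma$-fields put $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. The *strong mixing coefficients* of the sequence are

$$\alpha_j=\sup_{i\ge1}\alpha\big(\sigma(z_1,\dots,z_i),\,\sigma(z_{i+j},z_{i+j+1},\dots)\big),\qquad j\ge1,$$

and we set $\alpha_0=1$. Denote the noise by $w(z)=y-f_\rho(x)$.

**Sampling hypothesis.** For some $1<q\le\infty$, $0<\theta\le\infty$ and $M,C_\alpha>0$,

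$$\|w\|_{L^q_\rho}\le M\qquad\text{and}\qquad\alpha_j\le C_\alpha j^{-\theta}\quad\forall j\ge1. \tag{1.4}$$

The value $\theta=\infty$ stands for independent sampling.

**Remark 1.** The hypothesis allows infinite variance, non-summable mixing coefficients and unbounded $f_\rho$. The noise need not be a martingale difference sequence.

**Example 1.** Let $y_i=f_\rho(x_i)+g(x_i)\zeta_i$, where $\{x_i\}$ and $\{\zeta_i\}$ are mutually independent stationary sequences with mixing coefficients $O(j^{-\theta})$. Suppose that $\zeta_1\in L^q$ is centered and $g\in L^q_{\rho_X}$. Then (1.4) holds, because mixing coefficients are subadditive over independent sequences [2].

We first state what our analysis gives for smooth kernels.

**Theorem 1.** *Let $X=[0,1]^n$, $K\in C^\infty(X\times X)$ and $\|f_\rho\|_K\le R$. Assume (1.4) with $0<\gamma:=\frac1\theta+\frac2q<1$, and take $\lambda=m^{-1/(1+\gamma)}$. For any $0<\delta<1$, with confidence $1-\delta$,*

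$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\widetilde C\,\delta^{-4}m^{-\frac1{1+\gamma}},$$

*where $\widetilde C$ does not depend on $m$ or $\delta$. For every such kernel with $\dim\mathcal H_K\ge2$, no estimator has a faster rate uniformly under these assumptions.*

This follows from the general results of the next section.

## 2. Main result

We use the two structural conditions of [28].

**Definition 1.** The *approximation error* is

$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\}, \tag{2.1}$$

and $f_\lambda$ denotes the minimizer. The approximation condition, with $0<\beta\le1$ and $C_\beta>0$, is

$$\mathcal D(\lambda)\le C_\beta\lambda^\beta\qquad\forall\lambda>0. \tag{2.2}$$

**Definition 2.** Let $\mathcal N(B_1,\eta)$ be the least number of balls of radius $\eta$, in the uniform norm on $X$, that cover the unit ball $B_1$ of $\mathcal H_K$. The covering condition, with $s,C_0>0$, is

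$$\log\mathcal N(B_1,\eta)\le C_0\eta^{-s}\qquad\forall\eta>0. \tag{2.3}$$

Throughout the paper we write

$$p=\min\Big\{\frac s2,1\Big\},\qquad a=\frac1\theta,\qquad b=\frac2q,\qquad\gamma=a+b,$$

$$\omega_0=\max\Big\{1+a,\ \beta+\gamma,\ \frac{(1+\beta)(1+a)}{2-b}\Big\},\qquad\omega=\max\{\beta+p,\ \omega_0\}. \tag{2.4}$$

**Theorem 2.** *Assume (1.4), (2.2) and (2.3), and take $\lambda=m^{-1/\omega}$. For all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\widetilde C\,\delta^{-4}\,m^{-\beta/\omega}\,(\log(em))^{\iota_1+\iota_2}.$$

*Here $\iota_1=\iota_2=0$ with two exceptions: $\iota_1=1-b$ if $\gamma\in\{p,1\}$, and $\iota_2=2$ if $s\ge2$ and $\omega=1+a$. The constant $\widetilde C$ depends only on $\kappa$ and the constants and exponents in the three assumptions.*

**Remark 2.** The third entry of $\omega_0$ minus the second equals $(\gamma-1)(\beta+b-1)/(2-b)$. The first entry is the largest when $\beta+b\le1$. When $\beta+b>1$, the second is the largest for $\gamma\le1$ and the third for $\gamma\ge1$. In particular, if

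$$s<2,\qquad\frac1\theta+\frac2q<\frac s2,\qquad\frac1\theta\le\beta+\frac s2-1, \tag{2.5}$$

the rate is $m^{-2\beta/(2\beta+s)}$, which is optimal even for independent bounded samples.

To state the lower bounds, fix $\beta,C_\beta,q,M,\theta,C_\alpha$. Call a sequence *admissible* if it is a stationary Markov chain satisfying (1.4) and (2.2). Call $m^{-t}$ a *lower rate* for a family of sequences if there is $c>0$ such that, for all large $m$ and every estimator $\hat f$, some member of the family satisfies

$$\mathbb P\{\|\hat f-f_\rho\|_\rho^2\ge cm^{-t}\}\ge\tfrac17 .$$

**Definition 3.** The kernel *shatters $d$ points at cost $G\ge1$* if there are $t_0,\dots,t_d\in X$ with the following property. For each $\sigma\in\{-1,1\}^d$, some $g_\sigma\in\mathcal H_K$ has $\|g_\sigma\|_K^2\le G$, $g_\sigma(t_0)=0$ and $g_\sigma(t_j)=\sigma_j$ for $1\le j\le d$.

**Theorem 3.**

(a) *For every kernel with $\dim\mathcal H_K\ge2$, $m^{-\beta/\omega_0}$ is a lower rate for the admissible sequences.*

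(b) *If, for some $C_1\ge1$ and every $d$, the kernel shatters $d$ points at cost $C_1d^{1/p}$, then $m^{-\beta/\omega}$ is a lower rate for the admissible sequences.*

(c) *Let $p<1\le\beta+p$, and let $K(i,j)=\delta_{ij}$ on $X=\{0,1,2,\dots\}$. Consider the admissible sequences for which the integral operator of $K$ on $L^2_{\rho_X}$ has eigenvalues $\mu_j\le(3/j)^{1/p}$. For this family, $m^{-\beta/(\beta+p+(1-p)\gamma)}$ is a lower rate.*

**Example 2.** Let $\mathcal H_K$ be the Sobolev space $H^\tau([0,1]^n)$ with real $\tau>n/2$. Then (2.3) holds with $s=n/\tau$ [1]. A signed sum of $d$ disjoint bumps of height one and width of order $d^{-1/n}$ has $H^\tau$ norm $O(d^{\tau/n})$. This follows by scaling for integer orders and by the interpolation inequality for the others. So Theorem 3(b) applies.

If $\rho_X$ has a bounded density and $f_\rho\in H^r$ with $0<r\le\tau$, then (2.2) holds with $\beta=r/\tau$ [21]. For $r=\tau$ the marginal may be arbitrary. Theorem 2 gives the rate $m^{-2r/(2r+n)}$ whenever

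$$\frac1\theta+\frac2q<\frac n{2\tau}\qquad\text{and}\qquad2\tau\Big(1+\frac1\theta\Big)\le2r+n .$$

Example 2 realizes every $s\in(0,2)$. Hence $m^{-\beta/\omega}$ is the exact minimax order in probability under (1.4), (2.2) and (2.3) whenever $s<2$ and $\gamma\notin\{p,1\}$. The exponent $\beta/\omega$ is optimal in all remaining cases too. For $s\ge2$ this holds because Sobolev spaces with $n/\tau$ arbitrarily close to $2$ satisfy (2.3), and $\omega$ is continuous in $p$. We do not claim that the exceptional logarithms or the power of $\delta$ are optimal.

For light tails and fast mixing, the same analysis gives logarithmic dependence on the confidence.

**Theorem 4.** *Assume (2.2) and (2.3), and take $\lambda=m^{-1/\max\{1,\beta+p\}}$. For all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\widetilde C\,m^{-\frac\beta{\max\{1,\beta+p\}}}\Big(\log\frac4\delta\Big)^{J},$$

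*with $\widetilde C$ independent of $m$ and $\delta$, in each of the following cases.*

(i) *The sample is independent, (1.3) holds, and $J=3$.*

(ii) *$\alpha_j\le C_\alpha e^{-c_\alpha j}$ with $c_\alpha>0$ and $\int_Z|y|^jd\rho\le Cj!M^j$ for all $j\ge1$, $\beta+p>1$, and $J=10$.*

Case (i) has exactly the assumptions of [28, Theorem 2]. The bound there is

$$\widetilde C_\epsilon\,m^{\epsilon-\frac\beta{1+s}}\Big(\log\frac4\delta\Big)^{2+\frac{\beta(1+\beta)}{(1+s)\epsilon}},\qquad0<\epsilon<\frac\beta{1+s},$$

and case (i) strictly improves both exponents. Condition (1.3) makes $f_\rho$ uniformly bounded, and we do not claim minimax optimality in this smaller class when $\beta+p<1$.

We now compare our results with two groups of earlier work.

The first group concerns independent samples, mostly under an eigenvalue condition $\mu_j=O(j^{-1/p})$ [3,23]. Fischer and Steinwart [10] use a source condition slightly stronger than (2.2). Without an additional embedding assumption, they obtain $m^{-\beta/(\beta+p)}$ for $\beta+p>1$, and $m^{-\beta}$ up to a logarithm otherwise. Mourtada and Rosasco [17] prove bounds in expectation without logarithms when the conditional variance is bounded. The power of $m$ in Theorem 4(i) is therefore essentially known, and we include that case for the comparison with [28].

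Mollenhauer et al. [16] reach the optimal rate for $f_\rho\in\mathcal H_K$ with a uniformly bounded conditional moment of order $q\ge3$. Kuchibhotla and Patra [12] use sup-norm entropy to treat heavy tails over uniformly bounded classes, again with bounded conditional variance. Theorem 2 needs no conditional bound. For $\theta=\infty$, $\beta=1$ and $s<2$, Theorems 2 and 3 show that the exact moment threshold for the classical exponent is then $q=4/s$.

The second group concerns dependent samples. The rates in [4,24] do not use the capacity of $\mathcal H_K$. Those in [22] require geometric mixing and lose a power of the sample size. Sun and Lin [25] approach the independent $L^2$ rate under strong mixing for bounded outputs, with a restriction that leaves only $\beta=p=1$ in our range. Ziemann and Tu [30] assume martingale difference noise and hypercontractivity.

Deb and Mukherjee [5] showed, under the stronger condition of absolute regularity, that richer classes tolerate more dependence. Condition (2.5) is an effect of the same kind. Lovas and Tukora [13] consider polynomial strong mixing with one finite moment for median-of-means estimators. To our knowledge, the exponent (2.4) is new.

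Theorem 3(c) shows that Theorem 2 cannot be deduced from any result that measures capacity only by eigenvalue decay. Under (2.5) with $\gamma>0$, our rate is polynomially faster than any estimator can guarantee from $\mu_j=O(j^{-1/p})$ alone. The reason is that (2.3) controls the spectrum for all measures at once, including the restrictions of $\rho_X$ to the small sets where large noise and long dependence can occur.

## 3. Error decomposition

Below, $c$ denotes positive constants depending only on $\kappa$ and the parameters in the assumptions, and $\ell=\log(4/\delta)$. Replacing $\delta$ by a fixed fraction of it changes only these constants. We use this without comment when intersecting a fixed number of events.

For a probability measure $\nu$ on $X$, let $T_\nu=\int K_x\otimes K_x\,d\nu$, so that $\langle T_\nu f,f\rangle_K=\int f^2d\nu$. Write $T$ for $\nu=\rho_X$ and $T_{\mathbf x}$ for the empirical measure of $x_1,\dots,x_m$. Let $\Gamma\ge1$ be the least number with $T+\lambda\preceq\Gamma(T_{\mathbf x}+\lambda)$. Put

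$$W=\frac1m\sum_{i=1}^mw(z_i)K_{x_i},\qquad\mathcal S_1=\|(T_{\mathbf x}+\lambda)^{-1/2}W\|_K,\qquad\mathcal S_2=\Big(\frac1m\sum_{i=1}^m(f_\rho-f_\lambda)^2(x_i)\Big)^{1/2}.$$

The following decomposition is standard in the integral operator approach.

**Lemma 1.** *We have $\mathcal S_1\le\sqrt\Gamma\,\|(T+\lambda)^{-1/2}W\|_K$ and*

$$\|f_{\mathbf z}-f_\rho\|_\rho\le\sqrt\Gamma\,\big(\mathcal S_1+\mathcal S_2+2\sqrt{\mathcal D(\lambda)}\big). \tag{3.1}$$

**Proof.** The first claim follows from $(T_{\mathbf x}+\lambda)^{-1}\preceq\Gamma(T+\lambda)^{-1}$. For $g=f_{\mathbf z}-f_\lambda$, the normal equation of (1.2) gives

$$(T_{\mathbf x}+\lambda)g=W+\frac1m\sum_{i=1}^m(f_\rho-f_\lambda)(x_i)K_{x_i}-\lambda f_\lambda .$$

Let $A=\|(T_{\mathbf x}+\lambda)^{1/2}g\|_K$. Taking the inner product with $g$ yields $A^2\le A(\mathcal S_1+\mathcal S_2+\sqrt\lambda\|f_\lambda\|_K)$. Finally, $\|g\|_\rho\le\sqrt\Gamma A$, and both $\lambda\|f_\lambda\|_K^2$ and $\|f_\lambda-f_\rho\|_\rho^2$ are at most $\mathcal D(\lambda)$. □

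We need two known inequalities for random variables in a separable Hilbert space. Define the quantile function $Q_\xi(u)=\inf\{t\ge0:\mathbb P(\|\xi\|>t)\le u\}$. Thus $t<Q_\xi(u)$ if and only if $\mathbb P(\|\xi\|>t)>u$.

The first is the Hilbert space form of Rio's covariance inequality [6,14,19]. We recall its proof.

**Lemma 2.** *Let $\xi$ and $\xi'$ be bounded and measurable with respect to $\mathcal A$ and $\mathcal B$, respectively, with $\alpha(\mathcal A,\mathcal B)\le\alpha\le1$. Then*

$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le8\int_0^\alpha Q_\xi Q_{\xi'}\,du, \tag{3.2}$$

$$\mathbb E\,\|\mathbb E(\xi'|\mathcal A)-\mathbb E\xi'\|\le8\alpha\operatorname{ess\,sup}\|\xi'\|. \tag{3.3}$$

**Proof.** Real variables bounded by $1$ have covariance at most $4\alpha$ in absolute value. By Grothendieck's inequality, whose real constant is less than $2$, the left side of (3.2) is at most $8\alpha$ for simple variables in the unit ball. By approximation this holds for all variables in the unit ball.

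Write $\xi=\int_0^\infty\xi_t\,dt$ with $\xi_t=\mathbf 1_{\{\|\xi\|>t\}}\xi/\|\xi\|$, and likewise for $\xi'$. The covariance of $\xi_t$ and $\xi'_{t'}$ is bounded by

$$8\min\{\alpha,\mathbb P(\|\xi\|>t),\mathbb P(\|\xi'\|>t')\}=8\int_0^\alpha\mathbf 1_{\{t<Q_\xi(u),\,t'<Q_{\xi'}(u)\}}\,du.$$

Integration over $t,t'$ gives (3.2). For (3.3), let $\xi$ be the unit vector in the direction of $\mathbb E(\xi'|\mathcal A)-\mathbb E\xi'$, or zero where this vanishes. □

The second follows from Pinelis [18, Theorem 3.3].

**Lemma 3.** *Let $d_1,\dots,d_N$ be martingale differences for a filtration $\{\mathcal F_l\}$. Suppose that $\sum_l\mathbb E(\|d_l\|^j|\mathcal F_{l-1})\le\frac12j!\,\Sigma^2B^{j-2}$ almost surely for all integers $j\ge2$. Then, with confidence $1-\delta$,*

$$\Big\|\sum_ld_l\Big\|\le\Sigma\sqrt{2\log(2/\delta)}+2B\log(2/\delta).$$

We combine these by the usual martingale approximation of blocks, obtaining an inequality of Fuk–Nagaev type (compare [19]). Given $k\in\mathbb N$, let $I_l=\{i\le m:(l-1)k<i\le lk\}$ for $1\le l\le\lceil m/k\rceil$. Let $\mathbb E_l$ denote conditional expectation given $\{z_i:i\le(l-2)k\}$. Set

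$$\pi_k=\frac{k\ell}m+\frac{\alpha_k}\delta,\qquad n_k(u)=\#\{0\le j<k:\alpha_j>u\}.$$

**Lemma 4.** *Let $\xi$ be a measurable map from $Z$ to a separable Hilbert space with $\|\xi\|\le B$, and let $V=\int_0^1n_kQ_\xi^2\,du$. With confidence $1-\delta$,*

$$\Big\|\frac1m\sum_{i=1}^m\xi(z_i)-\mathbb E\xi\Big\|\le c\big(\sqrt{V\ell/m}+B\pi_k\big).$$

**Proof.** Let $S_l=\sum_{i\in I_l}(\xi(z_i)-\mathbb E\xi)$. Then $\|S_l\|\le2|I_l|B$. Since $V=\sum_{j<k}\int_0^{\alpha_j}Q_\xi^2du$, inequality (3.2) gives $\mathbb E\|S_l\|^2\le16|I_l|V$.

Restrict $l$ to one parity. Applying (3.3) to $S_l$ and to $\|S_l\|^2$, we get

$$\mathbb E\sum_l\|\mathbb E_lS_l\|\le16mB\alpha_k,\qquad\mathbb E\sum_l\big|\mathbb E_l\|S_l\|^2-\mathbb E\|S_l\|^2\big|\le32mkB^2\alpha_k .$$

By Markov's inequality, outside an event of probability $\delta/4$,

$$\sum_l\|\mathbb E_lS_l\|\le128mB\frac{\alpha_k}\delta,\qquad\sum_l\mathbb E_l\|S_l\|^2\le\Sigma^2:=16mV+256mkB^2\frac{\alpha_k}\delta. \tag{3.4}$$

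Let $d_l$ be $S_l-\mathbb E_lS_l$ multiplied by the predictable indicator of $\{\sum_{l'\le l}\mathbb E_{l'}\|S_{l'}\|^2\le\Sigma^2\}$. These are martingale differences bounded by $4kB$, and their conditional second moments sum to at most $\Sigma^2$. By Lemma 3, $\|\sum_ld_l\|\le c(\Sigma\sqrt\ell+kB\ell)$ outside an event of probability $\delta/4$.

On (3.4) all the indicators equal one. Since $\sqrt{mk\ell\alpha_k/\delta}\le m\pi_k$, we obtain $\|\sum_lS_l\|\le c(\sqrt{mV\ell}+mB\pi_k)$. Adding the two parities finishes the proof. □

This suffices for the term $\mathcal S_2$.

**Lemma 5.** *With confidence $1-\delta$, $\mathcal S_2^2\le\mathcal D(\lambda)/\delta$. Moreover, for any $B>0$, with confidence $1-\delta-m\rho_X\{|f_\rho|>B\}$,*

$$\mathcal S_2^2\le c\big\{\mathcal D(\lambda)(1+\pi_k/\lambda)+B^2\pi_k\big\}.$$

**Proof.** The first bound is Markov's inequality. For the second, let $B'=B+\kappa\sqrt{\mathcal D(\lambda)/\lambda}$ and $\xi=\min\{(f_\rho-f_\lambda)^2,B'^2\}$. Then $\mathbb E\xi\le\mathcal D(\lambda)$ and $V\le kB'^2\mathcal D(\lambda)$. Lemma 4 bounds the sample mean of $\xi$ by $c(\mathcal D(\lambda)+B'^2\pi_k)$. Since $\|f_\lambda\|_\infty\le\kappa\sqrt{\mathcal D(\lambda)/\lambda}$, this mean equals $\mathcal S_2^2$ when all $|f_\rho(x_i)|\le B$. □

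## 4. Dealing with dependence and heavy tails

It remains to bound $\Gamma$ and $\mathcal S_1$. A union bound over a net of $B_1$, as in [28], is ineffective here, because the net is exponentially large and the deviation probabilities are only polynomially small. Instead we apply (2.3) to auxiliary measures, in three steps.

### 4.1. Bounding the leverage function on small sets

We start from a well-known relation between entropy and eigenvalues (see [23]). Let $\mu_j(\nu)$ be the eigenvalues of $T_\nu$ in non-increasing order.

**Lemma 6.** *Under (2.3), for every probability measure $\nu$ on $X$ and all $j\ge1$, $\lambda>0$,*

$$\mu_j(\nu)\le cj^{-2/s},\qquad\operatorname{tr}\big[(T_\nu+\lambda)^{-1}T_\nu\big]\le c\lambda^{-p}.$$

**Proof.** Suppose $r=\sqrt{\mu_j(\nu)}>0$. In the span of the first $j$ eigenfunctions, the $L^2_\nu$ ball of radius $r$ lies in $B_1$. By comparison of volumes it contains $2^j$ points at mutual $L^2_\nu$ distance at least $r/2$. A uniform ball of radius $r/5$ contains at most one of them. Hence $j\log2\le C_0(5/r)^s$, which is the first bound.

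For $s<2$, the trace is at most $\int_0^\infty\min\{1,ct^{-1/p}/\lambda\}\,dt\le c\lambda^{-p}$. For $s\ge2$, it is at most $\kappa^2/\lambda$. □

The *leverage function* is $N_\lambda(x)=\|(T+\lambda)^{-1/2}K_x\|_K^2$. An eigenvalue condition for $\rho_X$ controls its mean. The covering condition controls its whole distribution.

**Proposition 1.** *Under (2.3), for every marginal $\rho_X$,*

$$Q_{N_\lambda}(u)\le c\,\lambda^{-p}\max\{u,\lambda\}^{p-1},\qquad0<u<1,\ \lambda>0.$$

**Proof.** Let $0\le t<Q_{N_\lambda}(u)$ and $A=\{N_\lambda>t\}$, so that $v=\rho_X(A)>u$. The conditional measure $\nu=\rho_X(\cdot|A)$ satisfies $vT_\nu\preceq T$. By Lemma 6 with $\lambda/v$ in place of $\lambda$,

$$tv\le\int_AN_\lambda\,d\rho_X=\operatorname{tr}\big[(T+\lambda)^{-1}vT_\nu\big]\le\operatorname{tr}\big[(vT_\nu+\lambda)^{-1}vT_\nu\big]\le c(v/\lambda)^p .$$

Thus $t\le c\lambda^{-p}u^{p-1}$. For $u\le\lambda$, use $N_\lambda\le\kappa^2/\lambda$ instead. □

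### 4.2. Bounding the empirical operator from below

Matrix concentration normally costs a factor $\log m$. For $s<2$ we avoid it by working in a special basis. The construction is the greedy selection used in kernel interpolation [20], analyzed by determinants as in [7].

**Lemma 7.** *If (2.3) holds with $s<2$, then $\mathcal H_K$ has an orthonormal basis $\{\varphi_j\}$ with*

$$\sup_{x\in X}\sum_j\log(j+1)\,\varphi_j(x)^2\le c.$$

**Proof.** Start from $E_0=\{0\}$. Put $r_n=\sup_x\operatorname{dist}(K_x,E_{n-1})^2$, and stop if $r_n=0$. Otherwise choose $t_n$ with $\operatorname{dist}(K_{t_n},E_{n-1})^2\ge r_n/2$, and set $E_n=E_{n-1}+\mathbb RK_{t_n}$.

Let $\nu$ be uniform on $t_1,\dots,t_n$. The Gram matrix of $K_{t_1},\dots,K_{t_n}$ has eigenvalues $n\mu_j(\nu)$, and its determinant is the product of the successive squared distances. Since $r_n$ is non-increasing, Lemma 6 gives

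$$(r_n/2)^n\le\prod_{j=1}^nn\mu_j(\nu)\le(cn)^n(n!)^{-1/p}.$$

Hence $r_n\le cn^{1-1/p}\to0$. The Gram–Schmidt sequence $\{\varphi_j\}$ of $\{K_{t_j}\}$ is therefore a basis, and $\sum_{j\ge n}\varphi_j(x)^2\le r_n$. As $\log(j+1)\le\sum_{n\le j}1/n$, the sum in the lemma is at most $\sum_nr_n/n\le c\sum_nn^{-1/p}<\infty$. □

**Proposition 2.** *Assume (2.3). Put $L_m=1$ if $s<2$ and $L_m=\log(em)$ otherwise. For every $k\in\mathbb N$, with confidence $1-\delta$,*

$$T\preceq4T_{\mathbf x}+cL_m\pi_kI,\qquad\text{and hence}\qquad\Gamma\le4+cL_m\pi_k/\lambda .$$

**Proof.** For $s<2$, take the basis of Lemma 7 and $h_j=\log(j+1)$. For $s\ge2$, take any orthonormal basis and $h_j=1$. In both cases $\sum_jh_j\varphi_j(x)^2\le\kappa_1^2$ for a constant $\kappa_1>0$.

In this proof $l$ runs over odd indices only, so $\sum_l|I_l|\ge m/2$. Put

$$R_l=\sum_{i\in I_l}K_{x_i}\otimes K_{x_i},\qquad R=\sum_l\big(\tfrac12\mathbb E_lR_l-R_l\big).$$

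For finite $d\le\dim\mathcal H_K$, define the $d\times d$ matrices

$$A_l=\frac1{k\kappa_1^2}\Big(\sqrt{h_jh_{j'}}\,\langle R_l\varphi_j,\varphi_{j'}\rangle_K\Big)_{j,j'\le d},\qquad Y=\sum_l\big(\tfrac12\mathbb E_lA_l-A_l\big).$$

Each $A_l$ is positive semi-definite with trace at most one. Therefore $e^{-A_l}\preceq I-\frac12A_l$, and

$$\log\mathbb E_le^{-A_l}\preceq\mathbb E_le^{-A_l}-I\preceq-\tfrac12\mathbb E_lA_l.$$

We use Tropp's consequence of Lieb's concavity theorem [26]: for a fixed symmetric matrix $U$ and a bounded random symmetric matrix $A$,

$$\mathbb E\operatorname{tr}e^{U+A}\le\operatorname{tr}\exp(U+\log\mathbb Ee^A).$$

Apply it conditionally to one block at a time, starting with the last. By monotonicity of the trace exponential, every fixed symmetric $H$ satisfies

$$\mathbb E\operatorname{tr}e^{Y-H}\le\operatorname{tr}e^{-H}. \tag{4.1}$$

If $s<2$, take $H=\operatorname{diag}(2h_j)$. Then $\operatorname{tr}e^{-H}\le\sum_j(j+1)^{-2}<1$. By Markov's inequality, $Y\preceq H+\log(2/\delta)I$ with confidence $1-\delta/2$.

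If $s\ge2$, take $H=0$ and use the function $\phi(t)=e^t-t-1\ge0$, as in [15]. By (4.1), $\mathbb E\operatorname{tr}\phi(Y)\le-\mathbb E\operatorname{tr}Y\le m/2$. Since $\phi(t)\ge e^t/2$ for $t\ge2$, we get $Y\preceq(2+\log(2m/\delta))I$ with confidence $1-\delta/2$.

In both cases $Y\preceq c\ell L_m\operatorname{diag}(h_j)$ with confidence $1-\delta/2$, where $c$ does not depend on $d$. These events decrease as $d$ grows, so they hold simultaneously with the same confidence. Conjugating by $\operatorname{diag}(h_j^{-1/2})$ and using density gives $R\preceq ck\ell L_mI$.

Next apply (3.3) in the space of Hilbert–Schmidt operators, where $\|K_x\otimes K_x\|_{HS}\le\kappa^2$. With confidence $1-\delta/2$,

$$\sum_l\big\|\mathbb E_lR_l-|I_l|T\big\|_{HS}\le16\kappa^2m\alpha_k/\delta .$$

On the intersection of the two events,

$$\frac m4T\preceq\frac12\sum_l|I_l|T\preceq R+\sum_lR_l+8\kappa^2m\frac{\alpha_k}\delta I\preceq mT_{\mathbf x}+cmL_m\pi_kI.\qquad\square$$

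### 4.3. Bounding the noise term

**Proposition 3.** *For $k\in\mathbb N$ and $B>0$, put*

$$V_B=\int_0^1n_k(u)\min\{Q_w(u),B\}^2\,Q_{N_\lambda}(u)\,du .$$

*With confidence $1-\delta$,*

$$\|(T+\lambda)^{-1/2}W\|_K\le c\sqrt{\frac{V_B\ell}m}+\frac c{\sqrt\lambda}\Big(B\pi_k+\frac{\mathbb E(|w|-B)_+}\delta\Big).$$

**Proof.** Let $\psi_x=(T+\lambda)^{-1/2}K_x$. Then $\|\psi_x\|_K\le\kappa/\sqrt\lambda$ and $\mathbb E(w\psi_x)=0$. Let $w_B=\max\{-B,\min\{w,B\}\}$, and split $w\psi_x$ into $\xi=w_B\psi_x$ and $\xi'=(w-w_B)\psi_x$. The vector $(T+\lambda)^{-1/2}W$ is the sum of the centered sample means of $\xi$ and $\xi'$.

A union bound shows that $Q_\xi(u)^2\le\min\{Q_w(u/2),B\}^2Q_{N_\lambda}(u/2)$. Since $n_k$ is non-increasing, $\int_0^1n_kQ_\xi^2du\le2V_B$, and Lemma 4 bounds the contribution of $\xi$.

The centered sample mean of $\xi'$ has expected norm at most $2\kappa\lambda^{-1/2}\mathbb E(|w|-B)_+$. Markov's inequality completes the proof. □

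## 5. Deriving error bounds

**Proof of Theorem 2.** Choose

$$u_0=m^{-1/(1+a)},\qquad k=\lceil u_0^{-a}\rceil,\qquad B=Mu_0^{-b/2}.$$

For $\lambda=m^{-1/\omega}$, the four entries in the definition of $\omega$ give

$$\frac{\lambda^{-p}}m\le\lambda^\beta,\qquad u_0\le\lambda,\qquad\frac{\lambda^{-\gamma}}m\le\lambda^\beta,\qquad\frac{u_0^{2-b}}\lambda\le\lambda^\beta. \tag{5.1}$$

We have $k/m\le2u_0$ and $\alpha_k\le C_\alpha u_0$, so $\pi_k\le cu_0/\delta$. If $\omega>1+a$, then also $u_0\log(em)\le c\lambda$. Proposition 2 and Lemma 5 therefore give

$$\Gamma\le c\,\delta^{-1}(\log(em))^{\iota_2/2},\qquad\mathcal S_2^2\le c\,\delta^{-1}\lambda^\beta. \tag{5.2}$$

For $q<\infty$, we have $\mathbb E(|w|-B)_+\le M^qB^{1-q}=Mu_0^{1-b/2}$. For $q=\infty$ this expectation vanishes. By (5.1), the second term in Proposition 3 is thus at most

$$c\,\delta^{-1}\lambda^{-1/2}u_0^{1-b/2}\le c\,\delta^{-1}\lambda^{\beta/2}. \tag{5.3}$$

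To bound $V_B$, write $\bar u=\max\{u,u_0\}$ for $0<u<1$. The moment bound gives $Q_w(u)\le Mu^{-b/2}$, and hence $\min\{Q_w(u),B\}\le M\bar u^{-b/2}$. The mixing bound gives

$$n_k(u)\le\min\{k,\,1+(C_\alpha/u)^a\}\le c\,\bar u^{-a}.$$

Suppose first that $\gamma\notin\{p,1\}$. Use Proposition 1 and split the integral at $u_0$ and $\lambda$:

$$V_B\le c\Big(\frac{u_0^{1-\gamma}}\lambda+\frac1\lambda\int_{u_0}^\lambda u^{-\gamma}du+\lambda^{-p}\int_\lambda^1u^{p-1-\gamma}du\Big)\le c\Big(\frac{u_0^{1-\gamma}}\lambda+\lambda^{-\gamma}+\lambda^{-p}\Big).$$

Since $u_0^{1-\gamma}/m=u_0^{2-b}$, it follows from (5.1) that $V_B/m\le c\lambda^\beta$.

Suppose next that $\gamma\in\{p,1\}$, so that $b\le1$. Proposition 1 and $u_0\le\lambda$ give $Q_{N_\lambda}(u)\le c\lambda^{-\gamma}\bar u^{\gamma-1}$. As $\|Q_w\|_{L^q(0,1)}\le M$, Hölder's inequality yields

$$V_B\le c\lambda^{-\gamma}\int_0^1Q_w(u)^2\,\bar u^{\,b-1}du\le c\lambda^{-\gamma}\Big(\int_0^1\frac{du}{\bar u}\Big)^{1-b}\le c\lambda^{-\gamma}(\log(em))^{1-b}.$$

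In both cases $V_B/m\le c\lambda^\beta(\log(em))^{\iota_1}$. Together with (5.3), Proposition 3 gives

$$\|(T+\lambda)^{-1/2}W\|_K^2\le c\,\delta^{-2}\lambda^\beta(\log(em))^{\iota_1}.$$

Inserting this and (5.2) into Lemma 1, we conclude that

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le3\Gamma^2\|(T+\lambda)^{-1/2}W\|_K^2+3\Gamma\big(\mathcal S_2^2+4\mathcal D(\lambda)\big)\le c\,\delta^{-4}\lambda^\beta(\log(em))^{\iota_1+\iota_2}.\quad\square$$

**Proof of Theorem 4.** In both cases $1/m\le\lambda\le1$ and $\lambda^{-p}/m\le\lambda^\beta$.

(i) Take $k=1$, so $\pi_k=\ell/m$. If $s\ge2$, then $m\lambda$ is a positive power of $m$. Thus $L_m\le cm\lambda$ for every $s$, and Proposition 2 gives $\Gamma\le c\ell$. Since $|f_\rho|\le CM$, Lemma 5 gives $\mathcal S_2^2\le c\ell\lambda^\beta$.

Condition on $x_1,\dots,x_m$ and put $v_i=m^{-1}(T_{\mathbf x}+\lambda)^{-1/2}K_{x_i}$, so that $\mathcal S_1=\|\sum_iw(z_i)v_i\|_K$. From $K_{x_i}\otimes K_{x_i}\preceq mT_{\mathbf x}$ we get $\|v_i\|_K^2\le1/m$. Lemma 6 for the empirical measure gives $\sum_i\|v_i\|_K^2\le c\lambda^{-p}/m$.

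The variables $w(z_i)$ are conditionally independent and centered, with $j$-th absolute moments at most $Cj!(2M)^j$. By Lemma 3,

$$\mathcal S_1^2\le c(\ell\lambda^{-p}+\ell^2)/m\le c\ell^2\lambda^\beta.$$

Now (3.1) gives the bound $c\ell^3\lambda^\beta$.

(ii) The moment bounds give $\mathbb Ee^{|y|/(2M)}\le1+C$. By Jensen's inequality the same holds for $f_\rho(x)$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{|w|/(4M)}\le1+C$.

Let $t=\log(4(1+C)m/\delta)\le c\ell\log(em)$ and $k=\lceil t/c_\alpha\rceil$. Then $\pi_k\le ct\ell/m$. Since $m\lambda$ is a positive power of $m$,

$$L_m\pi_k\le c\ell^2\lambda,\qquad t\pi_k\le c\ell^3\lambda,\qquad t^2\pi_k\le c\ell^4\lambda .$$

Proposition 2 gives $\Gamma\le c\ell^2$. As $m\rho_X\{|f_\rho|>2Mt\}\le\delta/4$, Lemma 5 gives $\mathcal S_2^2\le c\ell^4\lambda^\beta$.

In Proposition 3 take $B=4Mt$, so that $\mathbb E(|w|-B)_+\le c\delta/m$. Both $n_k(u)$ and $Q_w(u)$ are at most $c\log(e/u)$. By Proposition 1,

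$$V_B\le c\lambda^{-p}\int_0^1u^{p-1}\log^3(e/u)\,du\le c\lambda^{-p}.$$

Hence $\|(T+\lambda)^{-1/2}W\|_K\le c\ell^3\lambda^{\beta/2}$, and Lemma 1 gives the bound $c\ell^{10}\lambda^\beta$. □

## 6. Deriving lower bounds

One construction gives all parts of Theorem 3. It combines Assouad's method [27], rare large outputs as in mean estimation [8], and a Markov chain with long holding times of the type used in [9].

**Lemma 8.** *There are constants $c_*\in(0,1)$ and $c>0$, depending only on $C_\beta,M,\theta,C_\alpha$, with the following property. Let $K$ shatter $d$ points at cost $G$, and let $0<v\le u\le1$ and $0<\eta\le1$ satisfy*

$$\eta^2(v+mv^{1+a})\le c_*d. \tag{6.1}$$

*Suppose also that either $v=u$ and $\eta=1$, or*

$$u(u/G)^\beta\le\eta^2v^{2-b}. \tag{6.2}$$

*Then for every estimator $\hat f$ there is an admissible sequence with*

$$\mathbb P\{\|\hat f-f_\rho\|_\rho^2\ge c(u/G)^\beta\}\ge1/7.$$

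*Its marginal $\rho_X$ has mass $1-u$ at $t_0$ and mass $u/d$ at each of $t_1,\dots,t_d$.*

**Proof.** *The distributions.* Put

$$c_1=\min\{\sqrt{C_\beta},M/2\},\qquad h=c_1\sqrt{(u/G)^\beta/u},\qquad B=\frac{hu}{v\eta}.$$

For $\sigma\in\{-1,1\}^d$, let $\rho_\sigma$ have mass $1-u$ at $(t_0,0)$ and, for $1\le j\le d$, mass $(u-v)/d$ at $(t_j,0)$ and mass $v(1\pm\eta\sigma_j)/(2d)$ at $(t_j,\pm B)$. Its regression function equals $hg_\sigma$ almost everywhere. Testing (2.1) with $0$ and with $hg_\sigma$ gives

$$\mathcal D(\lambda)\le h^2\min\{u,\lambda G\}\le h^2u^{1-\beta}(\lambda G)^\beta=c_1^2\lambda^\beta.$$

If $v=u$ and $\eta=1$, the noise vanishes. Otherwise (6.2) gives $\|w\|_{L^q}\le2\|y\|_{L^q}=2Bv^{b/2}\le2c_1\le M$.

*The chain.* If $\theta<\infty$, choose $c_2\in(0,1]$ with $2(c_2\theta/e)^\theta\le C_\alpha$. If $\theta=\infty$, put $c_2=1$. Let $L=\max\{1,c_2v^{-a}\}$ and $S=\{y\ne0\}$, so $\rho_\sigma(S)=v$. Define $\chi=1/L$ on $S$ and $\chi=1$ off $S$. Its mean is $\bar\chi=1-v+v/L$.

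Take independent variables $z_1\sim\rho_\sigma$, $U_i$ uniform on $[0,1]$, and $\zeta_i\sim\chi\rho_\sigma/\bar\chi$. Set $z_{i+1}=\zeta_i$ if $U_i\le\chi(z_i)$, and call this a *renewal*. Otherwise set $z_{i+1}=z_i$. The chain is stationary because $(1-\chi)\rho_\sigma+\chi\rho_\sigma=\rho_\sigma$. If $L=1$, its terms are independent.

If $L>1$, fix $i$ and start a second chain from an independent $z_i'\sim\rho_\sigma$, driven by the same $(U_l,\zeta_l)_{l\ge i}$. It has the law of $(z_l)_{l\ge i}$ and is independent of $z_1,\dots,z_i$. The two chains agree from time $i+j$ on, unless one of $z_i,z_i'$ lies in $S$ and $U_i,\dots,U_{i+j-1}$ all exceed $1/L$. Therefore

$$\alpha_j\le2ve^{-j/L}\le2v\Big(\frac{\theta L}{ej}\Big)^\theta\le C_\alpha j^{-\theta}.$$

So the chain is admissible.

*Testing.* Let $\Xi$ record the renewal times and the pairs $(x_i,|y_i|)$ up to time $m$. Its law does not depend on $\sigma$. Counting $z_1$ as a renewal, let $J_j$ be the number of renewals into $\{t_j\}\times\{\pm B\}$. By stationarity,

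$$\mathbb EJ_j=\frac vd+(m-1)\frac v{Ld}\le\frac{v+mv^{1+a}}{c_2d}.$$

Given $\Xi$, the sample is determined by the signs drawn at these renewals. They are independent, and those at $t_j$ have mean $\eta\sigma_j$.

Two sign distributions with means $\pm\eta$ have Hellinger affinity $\sqrt{1-\eta^2}$. Their $J$-fold products are therefore at total variation distance at most $(1-(1-\eta^2)^J)^{1/2}\le\eta\sqrt J$. Take $c_*=c_2/4$. By (6.1), flipping $\sigma_j$ changes the law of the sample by at most $\eta\sqrt{\mathbb EJ_j}\le1/2$ in total variation.

For uniformly random $\sigma$, each event $\{\sigma_j\hat f(t_j)\le0\}$ thus has probability at least $1/4$. The fraction $F$ of indices $j$ for which it occurs satisfies $0\le F\le1$ and $\mathbb EF\ge1/4$. Hence $\mathbb P(F\ge1/8)\ge1/7$, and the same holds for some fixed $\sigma$. Finally,

$$\|\hat f-f_\rho\|_\rho^2\ge Fuh^2=Fc_1^2(u/G)^\beta.\qquad\square$$

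**Proof of Theorem 3.** (a) Choose $t_0,t_1$ with $K_{t_0},K_{t_1}$ linearly independent. Then $K$ shatters $d=1$ point at some fixed cost $G\ge1$. Let $u=(c_*/(2m))^{1/\omega_0}$, and use the first applicable row of the table.

| Value of $\omega_0$ | $v$ | $\eta^2$ |
|---|---|---|
| $1+a$ | $u$ | $1$ |
| $\beta+\gamma$ | $u$ | $u^{\beta+b-1}$ |
| $(1+\beta)(1+a)/(2-b)$ | $u^{(1+\beta)/(2-b)}$ | $1$ |

In the last two rows $\omega_0>1+a$, which forces $\beta+b>1$. So $v\le u$ and $\eta\le1$. In these rows $\eta^2v^{2-b}=u^{1+\beta}$, which gives (6.2). In all rows $m\eta^2v^{1+a}=mu^{\omega_0}=c_*/2$ and $v\to0$, so (6.1) holds for large $m$. Lemma 8 gives the lower rate $m^{-\beta/\omega_0}$.

(b) Let $t=(c_*/(2m))^{1/(\beta+p)}$, and take

$$d=\lceil t^{-p}\rceil,\qquad G=C_1d^{1/p},\qquad u=v=1,\qquad\eta^2=t^\beta.$$

Then $ct\le1/G\le t$, which gives (6.2). Also $\eta^2(1+m)/d\le2mt^{\beta+p}=c_*$. So $m^{-\beta/(\beta+p)}$ is a lower rate. Together with (a), this proves (b).

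(c) This kernel shatters $d$ points at cost $G=d$. Let $\omega'=\beta+p+(1-p)\gamma$ and $t=(c_*/(2m))^{1/\omega'}$. Take

$$d=\lceil t^{-p}\rceil,\qquad u=v=t^{1-p},\qquad\eta^2=t^\beta u^{b-1}.$$

Here $\eta\le1$ because $\beta+p\ge1$. We have $t/2\le u/d\le t$, which gives (6.2). Moreover, $m\eta^2v^{1+a}/d\le mt^{\omega'}=c_*/2$ and $v\to0$, so (6.1) holds for large $m$.

The nonzero eigenvalues of the integral operator are $1-u$ and $d$ copies of $u/d$. Since $u/d\le t\le(3/(d+1))^{1/p}$, they satisfy $\mu_j\le(3/j)^{1/p}$. Lemma 8 gives the lower rate $m^{-\beta/\omega'}$. □

Finally we deduce Theorem 1. For a $C^\infty$ kernel on the cube, (2.3) holds for every $s>0$ [29], and we take $s=\gamma$. Condition (2.2) holds with $\beta=1$ and $C_\beta=R^2$. Then $p<\gamma<1$, and $\omega=\omega_0=1+\gamma$ by Remark 2. Theorem 2 gives the upper bound with $\iota_1=\iota_2=0$. Theorem 3(a) gives the lower bound, since for $\beta=1$ the regression functions in Lemma 8 satisfy $\|hg_\sigma\|_K\le c_1\le R$.

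## References

[1] M.Š. Birman, M.Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. 73 (1967) 331–355.

[2] R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.

[3] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[4] X. Chu, H. Sun, Regularized least square regression with unbounded and dependent sampling, Abstr. Appl. Anal. (2013), Article ID 139318.

[5] N. Deb, D. Mukherjee, Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv:2401.08978.

[6] H. Dehling, W. Philipp, Almost sure invariance principles for weakly dependent vector-valued random variables, Ann. Probab. 10 (1982) 689–701.

[7] R. DeVore, G. Petrova, P. Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, Constr. Approx. 37 (2013) 455–466.

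[8] L. Devroye, M. Lerasle, G. Lugosi, R.I. Oliveira, Sub-Gaussian mean estimators, Ann. Statist. 44 (2016) 2695–2725.

[9] P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincaré Probab. Statist. 30 (1994) 63–82.

[10] S. Fischer, I. Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, J. Mach. Learn. Res. 21 (205) (2020) 1–38.

[11] Z.C. Guo, D.X. Zhou, Concentration estimates for learning with unbounded sampling, Adv. Comput. Math. 38 (2013) 207–223.

[12] A.K. Kuchibhotla, R.K. Patra, On least squares estimation under heteroscedastic and heavy-tailed errors, Ann. Statist. 50 (2022) 277–302.

[13] A. Lovas, M. Tukora, Robust nonparametric methods for α-mixing sequences via median-of-means, arXiv:2610.15974.

[14] F. Merlevède, M. Peligrad, S. Utev, Sharp conditions for the CLT of linear processes in a Hilbert space, J. Theoret. Probab. 10 (1997) 681–693.

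[15] S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, Statist. Probab. Lett. 127 (2017) 111–119.

[16] M. Mollenhauer, N. Mücke, D. Meunier, A. Gretton, Regularized least squares learning with heavy-tailed noise is minimax optimal, arXiv:2505.14214.

[17] J. Mourtada, L. Rosasco, An elementary analysis of ridge regression with random design, C. R. Math. 360 (2022) 1055–1063.

[18] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[19] E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, Berlin, 2017.

[20] G. Santin, B. Haasdonk, Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation, Dolomites Res. Notes Approx. 10 (2017) 68–78.

[21] S. Smale, D.X. Zhou, Estimating the approximation error in learning theory, Anal. Appl. 1 (2003) 17–41.

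[22] I. Steinwart, A. Christmann, Fast learning from non-i.i.d. observations, in: Advances in Neural Information Processing Systems 22, 2009, pp. 1768–1776.

[23] I. Steinwart, D. Hush, C. Scovel, Optimal rates for regularized least squares regression, in: Proceedings of the 22nd Annual Conference on Learning Theory, 2009, pp. 79–93.

[24] H. Sun, Q. Wu, Regularized least square regression with dependent samples, Adv. Comput. Math. 32 (2010) 175–189.

[25] Z. Sun, S.B. Lin, Distributed learning with dependent samples, arXiv:2002.03757.

[26] J.A. Tropp, Freedman's inequality for matrix martingales, Electron. Commun. Probab. 16 (2011) 262–270.

[27] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[28] C. Wang, D.X. Zhou, Optimal learning rates for least squares regularized regression with unbounded sampling, J. Complexity 27 (2011) 55–67.

[29] D.X. Zhou, Capacity of reproducing kernel spaces in learning theory, IEEE Trans. Inform. Theory 49 (2003) 1743–1752.

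[30] I. Ziemann, S. Tu, Learning with little mixing, in: Advances in Neural Information Processing Systems 35, 2022.
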